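# The Price of Using One Surrogate Loss for Several Rejection Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminant function fitted by convex risk minimization can be reused for different rejection costs by moving a threshold. We determine, up to one logarithmic factor, how accurate this can be when the surrogate loss is chosen optimally in advance. The costs are bounded away from $0$ and $1/2$. The worst case is taken over correctly specified convex classes whose level sets have VC dimension at most $V$, under a margin condition with exponent $\alpha$ at the cost in use. The best rate is $(V/n)^{(1+\alpha)/(2+\alpha)}$ for one cost, but only $(V/n)^{2(1+\alpha)/(4+3\alpha)}$ for two. For an arbitrary set of costs it is determined by a sum over pairs of costs. For finitely many costs, at least two, a fixed piecewise quartic loss attains the optimal exponent for every $\alpha$. When $\alpha>0$, any fixed loss that attains it must have a cube-root singularity in its link function. The two-cost rate also governs a single problem with unequal misclassification costs, if the surrogate depends only on $Yf(X)$.

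**Keywords:** classification, convex surrogate loss, empirical risk minimization, lower bound, margin condition, reject option

## 1. Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$, and write $\eta(x)=\mathbb P(Y=1|X=x)$. A rule $g:\mathcal X\to\{-1,0,1\}$ pays $1$ for a wrong label and $d<1/2$ for the response $0$, which stands for rejection. The Bayes rule rejects when $d\le\eta\le1-d$. We denote the excess risk of $g$ over this rule by $\Delta R_d(g)$.

Yuan and Wegkamp (2010) study the following method. For a convex loss $\phi$, put

$$Q(f)=\mathbb E\,\phi(Yf(X)),\qquad Q_n(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),\qquad \Delta Q(f)=Q(f)-\inf Q .$$

One computes a minimizer $\hat f_n$ of $Q_n$ over a class $\mathcal F$ and uses the rule

$$C(\hat f_n,\delta)=\operatorname{sign}(\hat f_n)\,1\{|\hat f_n|>\delta\}.$$

For most of their losses, the cost enters only through $\delta$, so one fit serves every $d$. Their fast rates use the margin condition of Herbei and Wegkamp (2006),

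$$\mathbb P\{|\eta(X)-\tau|\le t\}\le At^\alpha\quad\text{for all }t>0,\tag{1}$$

at $\tau=d$ and $\tau=1-d$. Suppose that $\mathcal F$ is convex and bounded and contains the minimizer of $Q$. Their Corollary 19 then gives one least squares fit the rate $(\log N_n/n)^{(1+\alpha)/(2+\alpha)}$ at each cost for which (1) holds. Here $N_n$ is a sup-norm covering number of $\mathcal F$.

The number $N_n$ measures the complexity of the real-valued functions. The complexity of the resulting classification rules can be far smaller. We say that $\mathcal F$ has *index* at most $V$ if the sets $\{f>t\}$, $f\in\mathcal F$, $t\in\mathbb R$, have VC dimension at most $V$. The familiar rate for a VC class of rules is $(V/n)^{(1+\alpha)/(2+\alpha)}$, up to logarithms (see Massart and Nédélec, 2006). Can $\log N_n$ be replaced by $V$, if necessary with a better loss?

We show that it can for one cost. For a set of costs it must be replaced by $V$ times an explicit effective number of costs. When $\alpha>0$, this number grows polynomially with $n$ even if there are only two costs.

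Lower bounds on the inequality that converts surrogate excess risk into target excess risk are given by Frongillo and Waggoner (2021), Mao, Mohri and Zhong (2024) and Bao and Takatsu (2024). Those bounds concern arbitrary functions and do not limit the empirical minimizer. Finocchiaro, Shah and Tambe (2025) show that moving a threshold can fail in a misspecified class, even with infinite data. Our classes are correctly specified. Upper bounds over classes of finite index, also called VC-major classes, appear in Giné and Koltchinskii (2006) and Hanneke and Yang (2012).

Losses tailored to given thresholds are proposed by Buja, Stuetzle and Shen (2005) and Kimes et al. (2014), and Reid and Williamson (2010) discuss the search for a minimax surrogate. We know of no earlier rate for the empirical minimizer that is optimized over the loss for a set of costs. Finally, Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025) construct, by other methods, one predictor with error $\sqrt{V/n}$ at all thresholds, up to logarithms. Our results show that minimizing a single proper score cannot guarantee better than $(V/n)^{1/3}$ for that task.

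Section 2 gives the optimal rate and evaluates it for several sets of costs. Section 3 identifies the best fixed loss for finitely many costs. Section 4 treats asymmetric loss. The proofs are collected in Section 5.

## 2. The Best Rate over All Losses

Fix $0<\kappa<1/4$, $\alpha\ge0$ and $A\ge(2/\kappa)^\alpha$. Throughout, $D$ is a nonempty subset of $[\kappa,1/2-\kappa]$ and $V\ge2$ is an integer. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $\kappa,\alpha,A$. We always assume that $n/V$ exceeds such a constant, and write

$$\nu=V/n,\qquad L=\log(n/V).$$

The usual measurability conditions are understood.

Let $\Phi$ be the set of convex $\phi:\mathbb R\to[0,\infty)$ with $\phi'(0+)<0$. By Theorem 1 of Yuan and Wegkamp (2010), it contains every nonnegative convex loss that is consistent at some cost. Call $(\mathcal F,\mathbb P)$ *admissible* for $(\phi,d)$ if:

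- $\mathcal F$ is convex and uniformly bounded, and has index at most $V$;
- $\mathcal F$ contains a minimizer of $Q$ over all measurable functions;
- condition (1) holds at $d$ and $1-d$.

As in their Corollary 19, no margin condition is imposed at the other costs. Define

$$\mathcal R_n(\phi,d)=\inf_{\delta>0}\ \sup\ \mathbb E\,\Delta R_d[C(\hat f_n,\delta)],\qquad \mathcal R_n(D)=\inf_{\phi\in\Phi}\ \sup_{d\in D}\mathcal R_n(\phi,d).$$

The first supremum is over spaces $\mathcal X$, admissible pairs and choices of the empirical minimizer. The loss may depend on $n$, $V$, $\alpha$ and $D$, but not on the data.

The *effective number of costs* at scale $\varepsilon$ is

$$\mathcal N(\varepsilon)=\sup\Big(\sum_{i,k}\max\Big\{1,\frac{|d_i-d_k|}{\varepsilon}\Big\}^{\alpha}\Big)^{1/2}.$$

The supremum is over subsets $\{d_i\}$ of $D$ that are $\varepsilon$-separated, meaning that distinct points are at least $\varepsilon$ apart. The function $\mathcal N$ is nonincreasing, and for $\alpha=0$ it is the packing number of $D$. Put

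$$\varepsilon_n=\inf\{\varepsilon>0:\ \varepsilon^{2+\alpha}\ge\nu\,\mathcal N(\varepsilon)\}.$$

**Theorem 1** *For every $D$,*

$$\varepsilon_n^{1+\alpha}\ \lesssim\ \mathcal R_n(D)\ \lesssim\ \varepsilon_n^{1+\alpha}L,\qquad\text{and}\qquad \varepsilon_n^{1+\alpha}\asymp\Big(\frac{V\mathcal N(\varepsilon_n)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$

The lower bound persists under any recalibration of the fit, and it is not caused by convexity. Recall that a scoring rule $S:(0,1)\times\{-1,1\}\to\mathbb R$ is *proper* if, for each $p$, the function $q\mapsto pS(q,1)+(1-p)S(q,-1)$ is minimized at $q=p$. It is *strictly proper* if that minimizer is unique.

**Theorem 2** *There is a constant $c>0$ with the following properties.*

*(a) For each $\phi\in\Phi$ there are $d\in D$ and an admissible pair such that, with probability at least $c$, every empirical minimizer satisfies*

$$\inf_{g:\mathbb R\to\{-1,0,1\}}\Delta R_d(g\circ\hat f_n)\ge c\,\varepsilon_n^{1+\alpha}.\tag{2}$$

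*(b) For each $n$, $V$ and $D$ there is a finite class $\mathcal H$ of $(0,1)$-valued functions, of index at most $V$, for which the following holds. For each proper scoring rule there are $d\in D$ and a distribution with $\eta\in\mathcal H$, satisfying (1) at $d$ and $1-d$, such that with probability at least $c$ some minimizer $\hat f_n$ of the empirical score over $\mathcal H$ satisfies (2). If the rule is strictly proper, every minimizer does.*

These are worst-case statements. They do not apply to classes with small $N_n$, for which the bound of Yuan and Wegkamp remains available.

The mechanism is as follows. A loss that serves another cost $d'$ must reward accuracy where $\eta$ is near $d'$, so it also rewards fitting the noise there. In a suitable class, that spurious gain pays for a wrong decision near $d$. We now look at some examples.

### 2.1 One Cost

If $D$ is a single point, then $\mathcal N=1$. A loss tailored to the cost therefore attains $\nu^{(1+\alpha)/(2+\alpha)}L$. The slower rates below are thus due to sharing the fit.

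### 2.2 Finitely Many Costs

Suppose that $D$ has two subsets at a positive distance, each with packing numbers comparable to those of $D$. Then $\mathcal N(\varepsilon)$ is comparable to the packing number times $\varepsilon^{-\alpha/2}$. In particular, every fixed finite set with at least two points has the rate $\nu^{2(1+\alpha)/(4+3\alpha)}$.

For a grid of $M\ge2$ equally spaced costs from $\kappa$ to $1/2-\kappa$, we have $\mathcal N(\varepsilon)\asymp\min\{M,1/\varepsilon\}\varepsilon^{-\alpha/2}$ for $\varepsilon\le 1$, uniformly in $M$.

**Corollary 3** *For this grid, $r_n\lesssim\mathcal R_n(D)\lesssim r_nL$, where*

$$r_n=\min\Big\{(MV/n)^{\frac{2(1+\alpha)}{4+3\alpha}},\ (V/n)^{\frac{2(1+\alpha)}{6+3\alpha}}\Big\}.$$

Without a margin condition, $r_n=\min\{\sqrt{MV/n},(V/n)^{1/3}\}$. Until the second term takes over, sharing a fit among $M$ costs is as expensive as dividing the sample among them.

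### 2.3 Infinite Sets of Costs

**Corollary 4** *If $\mathcal N(\varepsilon)$ is of order $\varepsilon^{-a-\alpha/2}$ as $\varepsilon\to0$, then $\mathcal R_n(D)$ is of order $(V/n)^{2(1+\alpha)/(4+2a+3\alpha)}$, up to a factor $L$ and constants depending on $D$.*

By the observation in Section 2.2, an interval has $a=1$, and for a self-similar Cantor set $a$ is its dimension.

Packing numbers alone do not determine the rate. The set $\{\kappa+1/i:i\ge i_0\}$ has packing numbers of order $\varepsilon^{-1/2}$, like a Cantor set of dimension $1/2$. Yet for $\alpha>1$ it has $a=1/4$. Indeed, the term for the pair $(i,k)$ is at most $1+\varepsilon^{-\alpha}(i^{-\alpha}+k^{-\alpha})$, so $\mathcal N(\varepsilon)^2=O(\varepsilon^{-\alpha-1/2})$. The pairs that contain the largest cost already contribute this order.

### 2.4 Several Fits

Suppose that $k$ losses are fitted and each cost in $[\kappa,1/2-\kappa]$ is assigned to one of them. One of the $k$ groups contains a fraction $1/k$ of an $\varepsilon$-grid. Any $M$ separated points give $\mathcal N(\varepsilon)\gtrsim M^{1+\alpha/2}$, so this group has

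$$\mathcal N(\varepsilon)\gtrsim\max\{1,1/(k\varepsilon)\}^{1+\alpha/2}.$$

For $k$ intervals of equal length, the reverse inequality holds in every group.

**Corollary 5** *The infimum of $\max_l\mathcal R_n(D_l)$ over partitions of $[\kappa,1/2-\kappa]$ into $k$ sets $D_l$ is, up to a factor $L$, of order*

$$(V/n)^{\frac{1+\alpha}{2+\alpha}}+k^{-\frac{1+\alpha}{3}}(V/n)^{\frac{2(1+\alpha)}{6+3\alpha}}.$$

Recovering the one-cost rate in this way takes about $(n/V)^{1/(2+\alpha)}$ fits.

## 3. The Optimal Loss for Finitely Many Costs

The loss behind Theorem 1 changes with $n$ and $\alpha$. For finite $D$ this can be avoided.

For $\phi\in\Phi$ and $0<p<1$, the function $Q_p(t)=p\phi(t)+(1-p)\phi(-t)$ is convex and coercive. Let $z(p)$ be the midpoint of its set of minimizers. We call $z$ the *link* of $\phi$.

Conversely, a loss can be built from a weight function (Schervish, 1989; Buja, Stuetzle and Shen, 2005; Reid and Williamson, 2010). Let $\omega\ge0$ have a finite positive integral over $(0,1)$. Set

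$$z(u)=\int_{1/2}^u\omega,\qquad r(t)=\operatorname{Leb}\{u\in[0,1]:z(u)\le t\},$$

$$\psi(t,1)=\int_t^\infty(1-r),\qquad \psi(t,-1)=\int_{-\infty}^tr.\tag{3}$$

The loss $\psi$ is convex and $1$-Lipschitz in $t$. If $\omega(u)=\omega(1-u)$, then $r(-t)=1-r(t)$ almost everywhere. In that case $\psi(t,y)=\phi(yt)$ for a loss $\phi\in\Phi$ with link $z$.

For finite $D$, put $T=D\cup(1-D)$ and let $\phi_D$ be the loss with weight

$$\omega(u)=\operatorname{dist}(u,T)^{-2/3}.$$

Near $z(\tau)$, for $\tau\in T$, its derivative is $\tau-1+(t-z(\tau))^3/27$. Thus $\phi_D$ is piecewise quartic with affine tails.

**Theorem 6** *Let $D$ be finite, let $\mathcal F$ be any class of index at most $V$, and let $\hat f_n$ minimize the empirical $\phi_D$ risk. If $d\in D$ and (1) holds at $d$ and $1-d$, then*

$$\mathbb E\,\Delta R_d[C(\hat f_n,z(1-d))]\lesssim\Big\{\inf_{f\in\mathcal F}\Delta Q(f)+(V/n)^{2/3}L^{5/3}\Big\}^{\frac{3(1+\alpha)}{4+3\alpha}},$$

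*with a constant that also depends on $D$.*

When $|D|\ge2$, this single loss attains the optimal exponent for all $\alpha$ and $V$. Its local shape is forced.

**Theorem 7** *Fix $V$, $\alpha>0$ and a finite $D$ with at least two points. Suppose that $\phi\in\Phi$ does not depend on $n$ and that*

$$\max_{d\in D}\mathcal R_n(\phi,d)\le n^{-\frac{2(1+\alpha)}{4+3\alpha}+o(1)}.$$

*Then, for every $d\in D$, its link satisfies $z(d+t)-z(d-t)=t^{1/3+o(1)}$ as $t\downarrow0$.*

This excludes every example of Yuan and Wegkamp (2010). The least squares, exponential, logistic, squared hinge and distance weighted discrimination losses have links that are smooth at $d$. Losses with finitely many linear pieces have step functions as links.

The excess risk bound in their Theorem 9 has an exponent $s$, equal to $2$ for the smooth examples and to $1$ for the modified hinge loss. The loss $\phi_D$ has the intermediate value $s=4/3$.

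## 4. Asymmetric Loss

Now let a false positive cost $\theta<1$, and assume that $d$ and $d/\theta$ lie in $[\kappa,1/2-\kappa]$. The Bayes thresholds become $d$ and $1-d/\theta$. Yuan and Wegkamp (2010, Section 5) keep the loss $\phi(Yf(X))$ and reject when $-\delta_2\le\hat f_n\le\delta_1$. They characterize when this is consistent. The alternative is to let the loss depend on the label, as in Scott (2010).

Let $\mathcal R_n^\theta$ be the worst-case expected excess risk of the first method, minimized over $\phi\in\Phi$ and $\delta_1,\delta_2>0$. Admissibility is as before, with (1) now imposed at $d$ and $1-d/\theta$.

**Theorem 8** *Put $\gamma=d/\theta-d$. Then $r_n\lesssim\mathcal R_n^\theta\lesssim r_nL$, where*

$$r_n=(V/n)^{\frac{1+\alpha}{2+\alpha}}+\big(\gamma^{\alpha/2}\,V/n\big)^{\frac{2(1+\alpha)}{4+3\alpha}}.$$

*A label-dependent convex loss of the form (3) has worst-case expected excess risk $\lesssim(V/n)^{(1+\alpha)/(2+\alpha)}L$.*

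For fixed $\theta<1$ and $\alpha>0$, moving the thresholds is therefore polynomially slower than changing the loss, although only one decision problem is being solved. A loss $\phi(Yf(X))$ that resolves $\eta$ near $d$ must resolve it equally well near $1-d$, where there is no margin condition.

## 5. Proofs

For $B\subset\mathcal X$ and $0<u<1$, put $Y'=(1+Y)/2$ and

$$e_u(B)=\mathbb E\big[(u-Y')(1_B-1\{\eta>u\})\big]=\mathbb E\big[|\eta-u|\,1_{B\triangle\{\eta>u\}}\big].$$

The conditional risk of a rule $g$ is $\eta+(d-\eta)1\{g\ge0\}+\theta(1-d/\theta-\eta)1\{g=1\}$, with $\theta=1$ in the symmetric case. Hence its excess risk is

$$e_d(\{g\ge0\})+\theta\,e_{1-d/\theta}(\{g=1\}).\tag{4}$$

Given an $\varepsilon$-separated set $\{d_1,\ldots,d_M\}\subset D$, define the matrix

$$K_{ik}=\max\{1,|d_i-d_k|/\varepsilon\}^{\alpha/2}.$$

Let $\lambda$ be its largest eigenvalue and $v$ a positive eigenvector for $\lambda$, which exists by Perron's theorem. Once an index $j$ is fixed, we write

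$$K_i=K_{ij},\qquad a_i=(v_i/v_j)^{1/3},\qquad k_i=\lceil K_ia_i\rceil .$$

**Lemma 9** *We have $\lambda\asymp(\sum_{i,k}K_{ik}^2)^{1/2}$. For every $j$,*

$$\sum_iK_ia_i^3=\lambda,\qquad k_i\asymp K_ia_i,\qquad k_j=1.$$

*Moreover, $\varepsilon_n^{2+\alpha}\asymp\nu\mathcal N(\varepsilon_n)$ and $\nu^{1/(2+\alpha)}\le\varepsilon_n\le\nu^{2/(6+3\alpha)}$.*

**Proof.** The Frobenius norm bounds $\lambda$ from above. Let $d_m$ be a median point of the set. For each $i$, at least $M/2$ indices $k$ have $K_{ik}\ge K_{im}$. Applying the matrix to the vector of ones gives $\lambda^2\ge(M/4)\sum_iK_{im}^2$. Since $K_{ik}^2\le2^\alpha(K_{im}^2+K_{km}^2)$, the first claim follows.

The displayed identity is row $j$ of the eigenvalue equation, and $k_j=1$ is clear. Multiply $K_{jk}\le2^{\alpha/2}K_{ji}K_{ik}$ by $v_k$ and sum over $k$. This gives $v_j\le2^{\alpha/2}K_iv_i$. Hence $K_ia_i\ge2^{-\alpha/6}$ and $k_i\asymp K_ia_i$.

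Next take an $\varepsilon/2$-separated set and a maximal $\varepsilon$-separated subset of it. Map each point to a point of the subset at distance less than $\varepsilon$. This map is at most four-to-one and changes distances by at most $2\varepsilon$. Therefore $\mathcal N(\varepsilon/2)^2\le16\cdot6^\alpha\mathcal N(\varepsilon)^2$. The inequality defining $\varepsilon_n$ holds at $2\varepsilon_n$ and fails at $\varepsilon_n/2$, so $\varepsilon_n^{2+\alpha}\asymp\nu\mathcal N(\varepsilon_n)$. The last claim follows from $1\le\mathcal N(\varepsilon)\le\varepsilon^{-1-\alpha/2}$ for $\varepsilon\le1/2$. ∎

**Lemma 10** *Let $\phi\in\Phi$ and $\sigma=-\phi'(0+)$. The link is nondecreasing and $z(1-p)=-z(p)$. For each $p\in(0,1)$ there is $w\in[\sigma,\sigma/\min\{p,1-p\}]$ with*

$$-(1-p)w\in\partial\phi(z(p)),\qquad -pw\in\partial\phi(-z(p)).$$

**Proof.** The condition $0\in\partial Q_p(z(p))$ gives both inclusions for some real $w$. Subgradients of $\phi$ are at most $-\sigma$ at nonpositive points and at least $-\sigma$ at positive points. So, if $z(p)\ne0$, the number $\sigma$ lies between $pw$ and $(1-p)w$. If $z(p)=0$, we can decrease $w$ until the smaller of the two equals $\sigma$. Either way the bounds on $w$ follow.

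If $z(p)<z(p')$, monotonicity of subgradients gives $(1-p)w\ge(1-p')w'$ and $pw\le p'w'$. Hence $p\le p'$, and $z$ is nondecreasing. The symmetry follows from $Q_{1-p}(t)=Q_p(-t)$. ∎

For $J=[p,p']$, write $|J|=p'-p$ and $\mu(J)=z(p')-z(p)$. The next lemma supplies all our lower bounds. The idea that fitting noise can drive an empirical minimizer away from the truth appears in the suboptimality examples of Birgé and Massart (1993) and Chatterjee (2014). The division into cells follows the familiar cube-root calculation for isotonic regression.

**Lemma 11** *There are $c_0,c_1,c_2>0$, depending only on $\kappa$, with the following property. Let $\phi\in\Phi$, $d\in[\kappa,1/2-\kappa]$, $0<\varepsilon\le\kappa$ and $J_0=[d-\varepsilon/2,d+\varepsilon/2]$. Let $\mathcal J$ be a finite family of closed intervals in $[\kappa/2,1-\kappa/2]$ with disjoint interiors, called cells. They may overlap $J_0$. Let the positive numbers $\pi_0$ and $\pi_J$ satisfy $2\pi_0+\sum_J\pi_J\le1$ and*

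$$\nu\le\pi_J\le c_0\nu/|J|^2\quad(J\in\mathcal J),\qquad \sum_{J\in\mathcal J}\mu(J)\sqrt{\pi_J\nu}\ \ge\ c_1\mu(J_0)\pi_0\varepsilon.\tag{5}$$

*Then there are a distribution and a bounded convex class of index at most $V$, containing $z\circ\eta$, such that:*

*(i) the law of $\eta(X)$ is the sum of masses $\pi_0$ at both ends of $J_0$, masses $\pi_J$ at the left ends of the cells, and the remaining mass at $\kappa/2$;*

*(ii) with probability at least $c_2$, for every empirical minimizer, every rule of the form $g\circ\hat f_n$ has excess risk (4) at least $\pi_0\varepsilon/2$.*

**Proof.** *Construction.* Take points $x_0,x_1$, each of mass $\pi_0$, with $\eta$ equal to $d-\varepsilon/2$ and $d+\varepsilon/2$. For each cell $J$ take *cell points* $(J,1),\ldots,(J,V-1)$, each of mass $\pi_J/(V-1)$, with $\eta$ equal to the left end of $J$. A last point $x_*$ has the remaining mass and $\eta=\kappa/2$.

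Call $x_0$ and the cell points *movable*. Each movable $x$ has an associated interval $J_x=[\eta(x),\eta^+(x)]$, namely $J_0$ or its cell. Put $\mu_x=\mu(J_x)$ and

$$\mathcal F=\Big\{z\circ\eta+\sum_{x\text{ movable}}t_x\mu_x1_{\{x\}}:\ 0\le t_x\le t_{x_0}\le1\Big\}.$$

This class is bounded and convex and contains $z\circ\eta$. Its members are nondecreasing along $V$ chains that cover $\mathcal X$. One chain is $(x_*,x_0,x_1)$. The others consist, for each $l$, of the points $(J,l)$ in the order of the cells. Two points of one chain cannot be shattered by level sets, so the index is at most $V$.

If $f(x_0)=f(x_1)$, the set $\{g\circ f\ge0\}$ does not separate $x_0$ from $x_1$. Then (4) is at least $\pi_0\varepsilon/2$. It therefore suffices to show that $\hat f_n(x_0)=\hat f_n(x_1)$ with probability at least $c_2$. This is automatic if $\mu(J_0)=0$, so assume $\mu(J_0)>0$.

*The noise.* Let $N_x$ count the observations at $x$, and let $N_x^+$ count those with label $1$. Put

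$$Z_x=N_x^+-\eta(x)N_x,\qquad W_x=N_x^+-\eta^+(x)N_x=Z_x-|J_x|N_x .$$

We use the following fact. Let $Z$ be a sum of independent centered variables bounded by $1$, with variance $s^2\ge\kappa/4$. Then $\mathbb EZ^4\le(3+4/\kappa)s^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb E|Z|/2\gtrsim s$, and the Cauchy–Schwarz inequality then gives $\mathbb P(Z>0)\gtrsim1$.

A cell point $x$ of mass $q_x$ has $nq_x\ge1$ and $|J_x|^2nq_x\le2c_0$, by (5). Also $\kappa nq_x/4\le\operatorname{Var}Z_x\le nq_x$. For small $c_0$ we obtain

$$\mathbb E(W_x)_+\ge\mathbb E(Z_x)_+-|J_x|nq_x\gtrsim\sqrt{nq_x},\qquad \mathbb E(W_x)_+^2\le nq_x .$$

Summing over cell points, set $G=\sum_x\mu_x(W_x)_+$ and $\Sigma=\sum_x\mu_x\sqrt{nq_x}$. Then $\mathbb EG\gtrsim\Sigma$, and $\mathbb EG^2\le\Sigma^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\mathbb P(G\ge c\Sigma)\ge c$ for some $c=c(\kappa)>0$.

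By Markov's inequality, the events $G\ge c\Sigma$ and $N_{x_0}\le2n\pi_0/c$ hold together with probability at least $c/2$. Condition on all the $X_i$ and on the labels away from $x_0$. Then $Z_{x_0}$ is zero or a centered binomial variable, so $Z_{x_0}\ge0$ with probability bounded below. When all three events occur, $(W_{x_0})_-\le2n\pi_0\varepsilon/c$. On the other hand, by (5),

$$\Sigma=\sum_J\mu(J)\sqrt{n\pi_J(V-1)}\ge c_1n\,\mu(J_0)\pi_0\varepsilon/\sqrt2 .$$

For large $c_1$, it follows that with probability at least some $c_2>0$,

$$G>(2/\kappa)\,\mu(J_0)\,(W_{x_0})_-.\tag{6}$$

*The minimizer.* A movable point contributes the convex function $t\mapsto N_x^+\phi(t)+(N_x-N_x^+)\phi(-t)$ to $nQ_n$. By Lemma 10, this function has a subgradient $-w_xW_x$ at $z(\eta^+(x))$, with $\sigma\le w_x\le2\sigma/\kappa$. Its slope to the left of that point is therefore at most $-w_xW_x$.

Take $f\in\mathcal F$ with $t_{x_0}=1-h<1$. Increase $t_{x_0}$ by $h$, and increase $t_x$ by $h$ at every cell point with $W_x>0$. The new function lies in $\mathcal F$, and the change in $nQ_n$ is at most

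$$-h\sigma\big[G-(2/\kappa)\mu(J_0)(W_{x_0})_-\big].$$

This is negative on the event (6). There, every minimizer has $t_{x_0}=1$, and hence $\hat f_n(x_0)=\hat f_n(x_1)$. ∎

In the applications, the mass at $\kappa/2$ never violates (1). It lies at distance at least $\kappa/2$ from the thresholds, and $A(\kappa/2)^\alpha\ge1$.

**Proof of Theorem 2.** (a) Let $\varepsilon=\varepsilon_n$, which is small by Lemma 9. Choose an $\varepsilon$-separated set that attains $\mathcal N(\varepsilon)$ within a factor $2$. Then $\nu\lambda\asymp\varepsilon^{2+\alpha}$.

Put $I_i=[d_i-\varepsilon/2,d_i+\varepsilon/2]$, and choose $j$ to minimize $\mu(I_j)/v_j^{2/3}$. This is the only place where the loss influences the distribution. The choice gives

$$\mu(I_i)\ge a_i^2\,\mu(I_j)\quad\text{for all }i.$$

Take $d=d_j$, so that $J_0=I_j$. Divide each $I_i$ into $k_i$ equal cells. For a small constant $b>0$, set

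$$\pi_0=b\varepsilon^\alpha,\qquad \pi_J=b\nu(K_ia_i/\varepsilon)^2\quad\text{for }J\subset I_i.$$

Then $\pi_J|J|^2\le b\nu$. Since $K_ia_i\gtrsim1$, we also have $\pi_J\ge\nu$ once $n/V$ is large. Moreover,

$$\sum_J\mu(J)\sqrt{\pi_J\nu}\ \ge\ \frac{\sqrt b\,\nu}{\varepsilon}\,\mu(J_0)\sum_iK_ia_i^3\ =\ \frac{\sqrt b\,\nu\lambda}{\varepsilon}\,\mu(J_0)\ \gtrsim\ b^{-1/2}\mu(J_0)\pi_0\varepsilon .$$

So (5) holds for small $b$.

It remains to check the total mass and the margin condition. Let $\rho_i=\max\{\varepsilon,|d_i-d|\}$, so that $\rho_i^\alpha=\varepsilon^\alpha K_i^2$. The cells in $I_i$ have total mass

$$k_i\,b\nu(K_ia_i/\varepsilon)^2\lesssim b\,\rho_i^\alpha\,K_ia_i^3/\lambda .$$

Their left ends are at distance at least $\rho_i/2$ from $d$; for $i=j$ this uses $k_j=1$. The numbers $K_ia_i^3/\lambda$ sum to one. Hence, apart from $x_*$, the total mass is $\lesssim b$ and the mass within distance $t$ of $d$ is $\lesssim bt^\alpha$. All values of $\eta$ are below $1/2$, so they are farther from $1-d$ than from $d$. For small $b$, condition (1) holds at both thresholds, and Lemma 11 gives (2).

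(b) For each possible $j$, let $\mathcal X_j$, $\mathbb P_j$ and $\eta_j$ be the objects just constructed. They do not involve the loss. Let $\mathcal H_j$ consist of $\eta_j$ and of all functions obtained from it by raising the value to $\eta_j^+$ at $x_0$ and at an arbitrary set of cell points. Extend these functions by the value $\kappa/2$ to the disjoint union of the spaces $\mathcal X_j$, and put $\mathcal H=\bigcup_j\mathcal H_j$.

Every level set is either the whole space or a subset of one $\mathcal X_j$. A shattered set with at least three points therefore lies in one $\mathcal X_j$. All members of $\mathcal H$ are monotone along the $V$ chains of that space, so the index is at most $V$.

Given $S$, put $z(p)=S(p,-1)-S(p,1)$. Adding the propriety inequalities for $p$ and $p'$ shows that $z$ is nondecreasing, and strictly increasing if $S$ is strictly proper. Define $\mu$ from this $z$, choose $j$ as in (a), and sample from $\mathbb P_j$. Every member of $\mathcal H$ other than $\eta_j$ takes equal values at the points $x_0,x_1$ of $\mathcal X_j$, and so satisfies (2).

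With $p'=\eta_j^+(x)$, the total score of a forecast $q$ at a movable point $x$ equals

$$N_x\big[p'S(q,1)+(1-p')S(q,-1)\big]-W_xz(q).$$

By propriety, raising the forecast from $\eta_j(x)$ to $p'$ changes the score by at most $-\mu_xW_x$.

If $\mu(J_0)>0$, the proof of (6) applies unchanged. On that event, raising $x_0$ and all cell points with $W_x>0$ strictly improves on $\eta_j$. Hence no minimizer equals $\eta_j$. If $\mu(J_0)=0$, raising $x_0$ alone does not increase the score, so some minimizer differs from $\eta_j$. ∎

For the upper bounds, put $\bar\nu=\nu L$ and

$$\Gamma(u)=\inf_{0<h\le1}\Big\{\sqrt{\bar\nu\,\mathbb P(|\eta-u|\le h)}+\bar\nu/h\Big\}.$$

**Lemma 12** *Define $Q$ and $Q_n$ from the loss (3), and let $\hat f_n$ minimize $Q_n$ over a class of index at most $V$. Suppose that (1) holds at $\tau$ and that $\omega\ge m/\varepsilon>0$ on $[\tau-\varepsilon/2,\tau+\varepsilon/2]\subset(0,1)$. If $\hat B$ is $\{\hat f_n>z(\tau)\}$ or $\{\hat f_n\ge z(\tau)\}$, then*

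$$\mathbb E\,e_\tau(\hat B)\lesssim\varepsilon^{1+\alpha}+\frac1m\Big(\inf_{f\in\mathcal F}\Delta Q(f)+\int_0^1\Gamma\omega\Big).$$

**Proof.** With $y'=(1+y)/2$, we have

$$\psi(a,y)-\psi(z(p),y)=\int(r(t)-y')\big(1\{a>t\}-1\{z(p)>t\}\big)\,dt.$$

The integrand is nonnegative outside $[z(0),z(1)]$. Inside, substitute $t=z(u)$. For $\omega(u)\,du$-almost every $u$, the value $z(u)$ is taken only once. For such $u$ we have $r(z(u))=u$, and $z(p)>z(u)$ exactly when $p>u$. Thus

$$\psi(a,y)-\psi(z(p),y)\ge\int_0^1(u-y')\big(1\{a>z(u)\}-1\{p>u\}\big)\omega(u)\,du.\tag{7}$$

In particular $z\circ\eta$ minimizes $Q$. Let $\hat e_u$ be the empirical version of $e_u$, and put $B_u=\{\hat f_n>z(u)\}$. By (7), for every $f\in\mathcal F$,

$$\int\hat e_u(B_u)\omega(u)\,du\le Q_n(\hat f_n)-Q_n(z\circ\eta)\le Q_n(f)-Q_n(z\circ\eta).\tag{8}$$

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. Let a class of events have shatter coefficient $s$ on $2n$ points, and put $\chi=4\log(4s/\zeta)/n$. With probability at least $1-2\zeta$, all its events $E$ satisfy

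$$|\mathbb P_nE-\mathbb PE|\le\sqrt{\chi\,\mathbb PE}+\chi .$$

Apply this to the sets $B\setminus\{\eta>u\}$ and $\{\eta>u\}\setminus B$ and to their intersections with $\{Y=1\}$. Here $B$ ranges over the level sets of $\mathcal F$ and $u$ over $(0,1)$. Sauer's lemma gives $s\le4(2n+1)(2en/V)^V$, so $\chi\lesssim\bar\nu$ when $\zeta=\nu$. Hence, with probability at least $1-2\nu$, for all $B$ and $u$,

$$e_u(B)-\hat e_u(B)\lesssim\sqrt{\bar\nu\,\mathbb P(B\triangle\{\eta>u\})}+\bar\nu .$$

For every $h\in(0,1]$, the probability under the root is at most $\mathbb P(|\eta-u|\le h)+e_u(B)/h$. The inequality between arithmetic and geometric means now gives $e_u(B)-2\hat e_u(B)\lesssim\Gamma(u)$. On the exceptional event the left side is at most $3$, and $\nu\le\Gamma(u)$. Integrating and using (8), we obtain

$$\mathbb E\int e_u(B_u)\omega(u)\,du\lesssim\inf_{f\in\mathcal F}\Delta Q(f)+\int\Gamma\omega .$$

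Finally, let $x\in\hat B\triangle\{\eta>\tau\}$ with $|\eta(x)-\tau|>\varepsilon$. Consider any $u$ strictly between $\tau$ and $\eta(x)$ and within $\varepsilon/2$ of $\tau$. Then $x\in B_u\triangle\{\eta>u\}$ and $|\eta(x)-u|\ge|\eta(x)-\tau|/2$. The points with $|\eta-\tau|\le\varepsilon$ are controlled by (1). Therefore

$$e_\tau(\hat B)\le A\varepsilon^{1+\alpha}+\frac4m\int e_u(B_u)\omega(u)\,du,$$

and the lemma follows. ∎

We also need an estimate on a window $[\tau-2\varepsilon,\tau+2\varepsilon]\subset(0,1)$. Take $h=\varepsilon/k$ with $k\ge1$. By Fubini's theorem, the integral of $\mathbb P(|\eta-u|\le h)$ over the window is at most $2h\,\mathbb P(|\eta-\tau|\le3\varepsilon)$. The Cauchy–Schwarz inequality then gives

$$\frac1\varepsilon\int_{\tau-2\varepsilon}^{\tau+2\varepsilon}\Gamma\ \lesssim\ \sqrt{\frac{\bar\nu\,\mathbb P(|\eta-\tau|\le3\varepsilon)}{k}}+\frac{\bar\nu k}{\varepsilon}.\tag{9}$$

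**Proof of Theorem 1.** By Theorem 2 and Lemma 9, only the upper bound remains. Let $\varepsilon=\varepsilon_n$ and take a maximal $\varepsilon$-separated subset of $D$. Then $\nu\lambda\lesssim\varepsilon^{2+\alpha}$. Use the symmetric weight

$$\omega(u)=\frac1\varepsilon\sum_iv_i^{2/3}\big(1\{|u-d_i|\le2\varepsilon\}+1\{|u-1+d_i|\le2\varepsilon\}\big).$$

Given $d\in D$, choose $j$ with $|d-d_j|<\varepsilon$, and set $\delta=z(1-d)=-z(d)$. Lemma 12 applies at $d$ and at $1-d$ with $m=v_j^{2/3}$.

Put $p_i=\mathbb P(|\eta-d_i|\le3\varepsilon)+\mathbb P(|\eta-1+d_i|\le3\varepsilon)$. Apply (9) with $k=k_i$ to the two windows of index $i$. Lemma 9 and the Cauchy–Schwarz inequality give

$$\frac1m\int\Gamma\omega\lesssim\sum_ia_i^2\Big(\sqrt{\frac{\bar\nu p_i}{K_ia_i}}+\frac{\bar\nu K_ia_i}{\varepsilon}\Big)\le\Big(\bar\nu\lambda\sum_i\frac{p_i}{K_i^2}\Big)^{1/2}+\frac{\bar\nu\lambda}{\varepsilon}.$$

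Group the indices according to $2^l\le\max\{1,|d_i-d_j|/\varepsilon\}<2^{l+1}$. There are $\lesssim\log(1/\varepsilon)\lesssim L$ groups. In group $l$ we have $K_i^2\ge2^{l\alpha}$. The intervals $[d_i-3\varepsilon,d_i+3\varepsilon]$ of that group overlap at most seven-fold and lie within $6\cdot2^l\varepsilon$ of $d$. The same holds for their reflections and $1-d$. By (1), each group contributes $\lesssim\varepsilon^\alpha$ to $\sum_ip_i/K_i^2$.

It follows that $m^{-1}\int\Gamma\omega\lesssim\varepsilon^{1+\alpha}L$. For an admissible pair $\inf_{\mathcal F}\Delta Q=0$, so (4) and Lemma 12 complete the proof. ∎

**Proof of Theorem 6.** Constants may depend on $D$. Let $\rho(u)=\operatorname{dist}(u,T)$, and bound $\Gamma(u)$ by choosing

$$h(u)=\big(\bar\nu\max\{\rho(u),\sqrt{\bar\nu}\}\big)^{1/3}.$$

Direct integration gives $\int\omega\bar\nu/h\lesssim\bar\nu^{2/3}L$.

The function $h$ is $1/3$-Lipschitz. Thus $|p-u|\le h(u)$ implies $\frac34h(p)\le h(u)\le\frac32h(p)$, and Fubini's theorem gives

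$$\int_0^1\frac{\mathbb P(|\eta-u|\le h(u))}{h(u)}\,du\le4 .$$

Bound the probability by one where $\rho<\sqrt{\bar\nu}$, and use the Cauchy–Schwarz inequality elsewhere. This yields

$$\int\omega(u)\sqrt{\bar\nu\,\mathbb P(|\eta-u|\le h(u))}\,du\le\sqrt{\bar\nu}\int_{\rho<\sqrt{\bar\nu}}\rho^{-2/3}+2\Big(\bar\nu^{4/3}\int_{\rho\ge\sqrt{\bar\nu}}\rho^{-1}\Big)^{1/2}\lesssim\bar\nu^{2/3}L .$$

Hence $\int\Gamma\omega\lesssim\nu^{2/3}L^{5/3}$.

Let $U$ be the expression in braces in the theorem. For every $\varepsilon\le\kappa$, Lemma 12 applies at $d$ and $1-d$ with $m=\varepsilon^{1/3}$. By (4), the expected excess risk is $\lesssim\varepsilon^{1+\alpha}+\varepsilon^{-1/3}U$. Take $\varepsilon=U^{3/(4+3\alpha)}$. If this exceeds $\kappa$, the claim follows from $\Delta R_d\le1$. ∎

**Proof of Theorem 7.** Constants may depend on $D$ and $V$. Let $t_0$ be the smaller of $\kappa$ and the least gap in $D$, and put

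$$H_d(t)=t^{-1/3}\mu([d-t/2,d+t/2]).$$

We must show that $H_d(t)=t^{o(1)}$.

Take distinct $d,d'\in D$, $\varepsilon\le t_0$ and $\sqrt\nu\le t\le t_0$. Divide $[d'-t/2,d'+t/2]$ into $k=\lceil(t^2/\nu)^{1/3}\rceil$ equal cells of mass $b/k$, and let $\pi_0=b\varepsilon^\alpha$. The cells are at distance at least $t_0/2$ from $d$ and $1-d$, so (1) holds for a small constant $b$. Since $\pi_J|J|^2\le b\nu$ and $\pi_J\ge b\nu^{1/3}/2$, the first part of (5) holds for large $n$. The sum in the second part is $\asymp H_{d'}(t)\nu^{2/3}$. By Lemma 11, there is a constant $c'$ such that

$$\text{either}\quad\mathcal R_n(\phi,d)\gtrsim\varepsilon^{1+\alpha}\quad\text{or}\quad H_{d'}(t)\,\nu^{2/3}<c'H_d(\varepsilon)\,\varepsilon^{\alpha+4/3}.$$

Let $\beta=1+3\alpha/4>1$. Fix $\xi>0$ and take $n=\lceil V\varepsilon^{-2\beta-\xi}\rceil$. The hypothesis gives $\mathcal R_n(\phi,d)=o(\varepsilon^{1+\alpha})$ as $\varepsilon\to0$, which excludes the first alternative. Also $\sqrt\nu\le\varepsilon^\beta$. Hence there is $\varepsilon_\xi\in(0,t_0]$ such that, for all distinct $d,d'\in D$,

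$$H_{d'}(t)<\varepsilon^{-\xi}H_d(\varepsilon)\qquad\text{whenever }\varepsilon\le\varepsilon_\xi\text{ and }\varepsilon^\beta\le t\le t_0.\tag{10}$$

The strict inequality shows that each $H_d$ is positive near zero, and therefore at $t_0$. Taking $t=t_0$ in (10) gives the lower bound $H_d(\varepsilon)\ge\varepsilon^\xi H_{d'}(t_0)$.

For the upper bound, put $H(\varepsilon)=\varepsilon^{\xi/(\beta-1)}\max_dH_d(\varepsilon)$. Taking $t=\varepsilon^\beta$ in (10) gives $H(\varepsilon^\beta)\le H(\varepsilon)$. The function $H$ is bounded on $[\varepsilon_\xi^\beta,\varepsilon_\xi]$, so by iteration it is bounded on $(0,\varepsilon_\xi]$. Since $\xi$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 8.** Let $\varepsilon$ solve $\varepsilon^{2+\alpha}=\nu K$, where $K=\max\{1,\gamma/\varepsilon\}^{\alpha/2}$. Then $\varepsilon^{1+\alpha}\asymp r_n$.

For the lower bound, let $I=1-J_0$ if $\gamma\ge\varepsilon$, and $I=J_0$ otherwise. The symmetry of the link gives $\mu(I)=\mu(J_0)$. Divide $I$ into $\lceil K\rceil$ equal cells of mass $\pi_J=b\varepsilon^\alpha K=b\nu K^2/\varepsilon^2$, and put $\pi_0=b\varepsilon^\alpha$. The sum in (5) equals $b^{-1/2}\mu(J_0)\pi_0\varepsilon$. Thus (5) holds for small $b$ and large $n/V$.

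If $\gamma\ge\varepsilon$, the cells have total mass at most $2b\gamma^\alpha$ and lie at distance at least $\gamma/2$ from both $d$ and $1-d/\theta$. Otherwise there is one cell, of mass $b\varepsilon^\alpha$, with left end $d-\varepsilon/2$. In both cases (1) holds at the two thresholds for small $b$. Lemma 11 gives the lower bound.

For the upper bound, use the symmetric weight

$$\omega(u)=\frac1\varepsilon\sum_\tau1\{|u-\tau|\le2\varepsilon\},\qquad \tau\in\{d,\ d/\theta,\ 1-d/\theta,\ 1-d\},$$

with $\delta_1=z(1-d/\theta)$ and $\delta_2=-z(d)$. Each $\tau$ is within $\gamma$ of a point at which (1) holds. Hence $\mathbb P(|\eta-\tau|\le3\varepsilon)\lesssim\varepsilon^\alpha K^2$. Inequality (9) with $k=K$ gives $\int\Gamma\omega\lesssim\varepsilon^{1+\alpha}L$. Now apply (4) and Lemma 12 with $m=1$.

For the last claim, keep only the windows at $d$ and $1-d/\theta$, and take $\varepsilon=\nu^{1/(2+\alpha)}$. The weight is no longer symmetric, so (3) is a label-dependent loss. The same calculation with $k=1$ gives the bound $\nu^{(1+\alpha)/(2+\alpha)}L$. ∎
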